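\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Input-to-State Stabilization of $1$-D Parabolic PDEs by One Periodic
Output Gain for Unknown Time-Dependent Reaction Rates of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
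We study a one-dimensional parabolic equation with reaction coefficient
$c(x)+\lambda(t)$, a Dirichlet actuator at one end, and a point sensor and a
Robin condition at the other. The function $c\in C^1$ and the Robin coefficient
$q\ge0$ are known. The locally bounded function $\lambda$ is unknown and is
bounded above by an unknown constant. We prove that there is one bounded,
periodic, piecewise continuous gain $K$ such that the memoryless output feedback
$U=K(t)y$ makes the closed loop input-to-state stable for all such $\lambda$.
The estimate holds in every spatial $L^p$-norm, $1\le p\le\infty$, with respect
to bounded in-domain, boundary, and measurement disturbances. Without
disturbances, all solutions decay at least as fast as $e^{-\sigma t^3}$ for some
$\sigma>0$. The gain removes every Floquet multiplier of the closed loop. It is
obtained from a fixed-point theorem and is not explicit.
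\end{abstract}

\section{Introduction}

Boundary controllers for unstable parabolic partial differential equations (PDEs)
are normally tuned to the strength of the instability. A larger reaction
coefficient calls for a larger backstepping kernel \cite{KS}, or for more modes in
a finite-dimensional observer \cite{LP}. If the coefficient varies in time, the
usual backstepping kernel varies with it and must be computed from a known and
very smooth coefficient; see \cite{MK} and, for a recent instance, \cite{BZZZ}.

Chen, Zheng, and Zhu \cite{CZZ} showed that a time-invariant kernel suffices when
time enters through an additive term $\lambda(t)$. Bi, Zheng, and Zhu \cite{BZZ}
carried this idea over to output feedback from an anti-collocated sensor. They
proved input-to-state stability (ISS) in the $L^\infty$-norm and left the
$L^p$-norms open. Their controller still uses $\lambda$ in two ways: the observer
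needs its present value, and the kernels need an upper bound for it. Adaptive
control can dispense with such knowledge for constant parameters
\cite{Nus,SK}, at the price of nonlinear dynamics and of gains that grow with the
unknown parameter.

It is therefore natural to ask whether one \emph{linear} output feedback with a
\emph{bounded} gain can serve every $\lambda$. A memoryless law $U=K(t)y$ is the
obvious candidate, since it is unchanged by the substitution that removes
$\lambda(t)$ from the equation. Stabilizing a given plant by such a law is
Brockett's problem \cite{Bro}; see \cite{MA} and, for a variant with delays,
\cite{ZF}. Here much more is required, because a single gain must produce all
exponential decay rates at once. If the gain is periodic, the monodromy operator
must have spectrum $\{0\}$. In finite dimensions this is excluded by Liouville's
formula.

Periodic parabolic equations with this property are known as counterexamples to
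Floquet theory. Abstract examples appear in \cite{Kuc,EKZ}. Kostianko and Zelik
\cite{KZ} found one among systems of reaction-diffusion-advection equations. By
contrast, Floquet theory holds for scalar one-dimensional equations with the usual
separated boundary conditions \cite{CLM}. In the counterexamples one is free to
design an operator-valued or matrix-valued coefficient acting throughout the
domain. In the present problem the equation is scalar and fixed. Only one real
function of time can be chosen, and it couples all modes to each other.

This paper shows that such a function exists. The contributions are as follows.
\begin{enumerate}
\item[(i)] For the plant of \cite{BZZ}, with a Robin coefficient $q\ge0$ and an
additional known coefficient $c\in C^1([0,1])$, a bounded periodic output gain is
found whose monodromy operator $\Phi$ at $\lambda=0$ satisfies
$\|\Phi^n\|\le Ce^{-\sigma n^3}$.
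\item[(ii)] This gain stabilizes the plant for every locally bounded $\lambda(t)$
that is bounded above. It uses no observer, no kernel, and no information on
$\lambda$ or its upper bound.
\item[(iii)] The closed loop is ISS in all $L^p$-norms, $1\le p\le\infty$. If
$\lambda\le\bar\lambda$ with $\bar\lambda\ge0$, the ISS gain is linear with slope
at most $C\exp(C\bar\lambda^{3/2})$.
\end{enumerate}
Item (iii) concerns the new controller. No claim is made about the observer-based
loop of \cite{BZZ}.

Three ideas in the proof are borrowed. Exchanging the modes alternately in the
pairs $(1,2),(3,4),\dots$ and $(2,3),(4,5),\dots$ is the mechanism of
\cite{EKZ,KZ}. Using a rotation to exchange a slow and a fast direction is familiar
from the theory of matrix products \cite{BM}. Adjusting infinitely many spectral
quantities through the Fourier coefficients of one function is the local method of
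inverse spectral theory \cite{PT}. Here a large constant gain makes the modes
rotate in pairs, and its sign selects the pairing. For special amplitudes and
durations, all high pairs turn by nearly the required angle. A small modulation of
the gain and finitely many further pulses then make every nonconstant coefficient
of $\det(\Id+z\Phi)$ vanish exactly.

Section~\ref{sec:problem} describes the plant. Section~\ref{sec:main} states the
two main results and derives the ISS estimate from the first.
Section~\ref{sec:constant} analyzes constant gains, Section~\ref{sec:design}
constructs the periodic gain, and Section~\ref{sec:conclusion} concludes.

\medskip
\textit{Notation:} We write $\N:=\{1,2,\dots\}$ and $[m]:=\{1,\dots,m\}$. For
$\eps=\pm1$, put $\Z_\eps:=\{n\in\Z:(-1)^n=\eps\}$ and $\N_\eps:=\N\cap\Z_\eps$.
The profile of $u$ at time $t$ is $u[t]$, and $\|\cdot\|_p$ is the norm of
$L^p(0,1)$. The relation $A\asymp B$ means that $A/B$ lies between two positive
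constants. For an operator $A$ between $\ell^2$-spaces and ordered $m$-element
index sets $I,I'$, the minor with rows $I$ and columns $I'$ is $A(I,I')$. These
minors are the entries of the exterior power $\wedge^mA$, which satisfies
$\wedge^m(AB)=\wedge^mA\,\wedge^mB$ and $\|\wedge^mA\|\le\|A\|^m$.

\section{Problem Statement}\label{sec:problem}

The plant and its output are
\begin{subequations}\label{plant}
\begin{align}
u_t(x,t)&=u_{xx}(x,t)+(c(x)+\lambda(t))u(x,t)+f(x,t),\quad x\in(0,1),\ t>0,\\
u_x(0,t)&=qu(0,t)+d_0(t),\\
u(1,t)&=U(t)+d_1(t),\\
u(x,0)&=u_0(x),\\
y(t)&=u(0,t)+d_{\rm m}(t).
\end{align}
\end{subequations}
All data are real. The standing assumptions are
\begin{equation}\label{ass}
q\ge0,\qquad c\in C^1([0,1]),\qquad \lambda\in L^\infty_{\rm loc}([0,\infty)),
\qquad \lambda\le\bar\lambda\ \text{ for some }\bar\lambda\ge0 .
\end{equation}
The disturbances are measurable, and
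\[
d(t):=\|f[t]\|_\infty+|d_0(t)|+|d_1(t)|+|d_{\rm m}(t)|
\]
is locally bounded. The plant of \cite{BZZ} has $c=0$, $q>0$, and continuous data.
We look for a bounded gain $K$, depending only on $q$ and $c$, such that
\begin{equation}\label{law}
U(t)=K(t)y(t)
\end{equation}
makes \eqref{plant} ISS for every $\lambda$ allowed by \eqref{ass}.

Put $\Lambda(t):=\int_0^t\lambda$. The function
\begin{equation}\label{gauge}
v:=e^{-\Lambda}u
\end{equation}
solves \eqref{plant}, \eqref{law} with $\lambda=0$, with the same gain, and with
all disturbances multiplied by $e^{-\Lambda}$. It thus suffices to define
solutions for $\lambda=0$. Let $G(x,x',t)$ be the Green function of the
homogeneous open-loop problem, and let $H(x,t):=-G_{x'}(x,1,t)$. Since $K$ will
have jumps, solutions are understood in the mild sense:
\begin{align}\label{mild}
v(x,t)={}&\int_0^1G(x,x',t)v(x',0)\dd x'
+\int_0^t\!\!\int_0^1G(x,x',t-t')f(x',t')\dd x'\dd t'\notag\\
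&+\int_0^t\big[H(x,t-t')(U+d_1)(t')-G(x,0,t-t')d_0(t')\big]\dd t',
\end{align}
where $U=K\,(v(0,\cdot)+d_{\rm m})$.

\begin{lemma}\label{lem:local}
Let $\lambda=0$, $P>0$, $p\in[1,\infty]$, and let $K$ be bounded and measurable.
Each initial datum in $L^p(0,1)$ has a unique solution. With
$\bar d:=\|d\|_{L^\infty(t_0,t)}$ and $C$ independent of $t_0\ge0$,
\begin{align}
\|v[t]\|_p&\le C(\|v[t_0]\|_p+\bar d),&&0\le t-t_0\le2P,\label{loc1}\\
\|v[t]\|_\infty&\le C(\|v[t_0]\|_1+\bar d),&&P\le t-t_0\le2P.\label{loc2}
\end{align}
Suppose that there are no disturbances, that $K_n\to K$ almost everywhere with a
common bound, and that $t_n\to t>0$. Then the evolution operator of $K_n$ over
$[0,t_n]$ converges to that of $K$ over $[0,t]$ in the operator norm of $L^2$.
\end{lemma}

\begin{proof}
Comparison with the case $q=0$, $c=0$, and the method of images give
\[
0\le G\le Ct^{-1/2}e^{-(x-x')^2/(8t)},\qquad
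0\le H\le C(1-x)t^{-3/2}e^{-(1-x)^2/(8t)}
\]
on bounded time intervals. We may take $t_0=0$. At $x=0$, \eqref{mild} is a
Volterra equation for $v(0,\cdot)$ with a bounded kernel. It has a unique locally
integrable solution, and $|v(0,t)|\le C(t^{-1/(2p)}\|v[0]\|_p+\bar d)$. Insert this
bound in \eqref{mild}. For $p<\infty$, \eqref{loc1} follows from
$\|H[t]\|_p\le Ct^{-1+1/(2p)}$, because
$\int_0^t(t-t')^{-1+1/(2p)}t'^{-1/(2p)}\dd t'$ is finite and independent of $t$.
The case $p=\infty$ and \eqref{loc2} follow from
$\sup_x\int_0^{2P}H(x,t)\dd t\le C$ and $H\le C/t$.

For the last claim, Gronwall's inequality bounds the difference of the inputs by
$(C|K_n-K|t^{-1/4}+o(1))\|v[0]\|_2$. The convergence then follows from
\eqref{mild}, the bound $\|H[t]\|_2\le Ct^{-3/4}$, and the continuity of the
kernels for $t>0$.
\end{proof}

\section{Output Feedback Control and ISS of the Closed-loop System}\label{sec:main}

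\subsection{A Periodic Gain without Floquet Multipliers}

For a $P$-periodic gain, let $\Phi:v[0]\mapsto v[P]$ be the monodromy operator on
$L^2(0,1)$ of the closed loop with $\lambda=0$ and no disturbances. The first main
result is the following.

\begin{theorem}\label{thm:main}
Let $q\ge0$ and $c\in C^1([0,1])$. There are $P,C,\sigma>0$ and a real, bounded,
$P$-periodic gain $K$, continuous except for finitely many jumps in each period,
such that
\[
\|\Phi^n\|\le Ce^{-\sigma n^3}\qquad\text{for all }n\ge0 .
\]
In particular, the spectrum of $\Phi$ is $\{0\}$.
\end{theorem}

The proof occupies Sections~\ref{sec:constant} and~\ref{sec:design}.

\subsection{ISS of the Closed-loop System}

The second main result says that this gain works for every $\lambda$.

\begin{theorem}\label{thm:iss}
Let $K$ be the gain of Theorem~\ref{thm:main}, and let $p\in[1,\infty]$. There are
$C,\sigma>0$, depending only on $q$, $c$, and $p$, with the following property.
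For all $\lambda$ and $\bar\lambda$ as in \eqref{ass}, all $u_0\in L^p(0,1)$, and
all $t>0$, the closed loop \eqref{plant}, \eqref{law} satisfies
\begin{equation}\label{iss}
\|u[t]\|_p\le Ce^{\bar\lambda t-\sigma t^3}\|u_0\|_p
+Ce^{C\bar\lambda^{3/2}}\|d\|_{L^\infty(0,t)} .
\end{equation}
Hence it is ISS in the $L^p$-norm with respect to $f,d_0,d_1,d_{\rm m}$.
\end{theorem}

\begin{proof}
\textbf{Step 1:} treat $\lambda=0$. Let $\bar d_j$ be the essential supremum of $d$
on $(jP,(j+1)P)$. By linearity and \eqref{loc2},
\[
\|v[P]\|_2\le C(\|v[0]\|_p+\bar d_0),\qquad
\|v[(j+1)P]-\Phi v[jP]\|_2\le C\bar d_j\quad(j\ge1).
\]
Theorem~\ref{thm:main} then gives, for $n\ge1$,
\[
\|v[nP]\|_2\le Ce^{-\sigma(n-1)^3}\|v[0]\|_p
+C\sum_{j<n}e^{-\sigma(n-1-j)^3}\bar d_j .
\]
Use \eqref{loc1} for $t\le2P$, and \eqref{loc2} with $t_0=nP$ for
$t\in[(n+1)P,(n+2)P]$. After decreasing $\sigma$, we obtain
\begin{equation}\label{fading}
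\|v[t]\|_p\le Ce^{-\sigma t^3}\|v[0]\|_p
+C\esssup_{0<t'<t}e^{-\sigma(t-t')^3}d(t').
\end{equation}

\textbf{Step 2:} restore $\lambda$. Apply \eqref{fading} to \eqref{gauge} and
multiply by $e^{\Lambda(t)}$. Since $\Lambda(t)-\Lambda(t')\le\bar\lambda(t-t')$
and $\sup_{\tau\ge0}(\bar\lambda\tau-\sigma\tau^3)\le C\bar\lambda^{3/2}$, this
proves \eqref{iss}.
\end{proof}

\begin{remark}
The gain has to vary in time. For a constant gain $\kappa$, the closed-loop
eigenvalues at $\lambda=0$ are the zeros of $D-\kappa$, with $D$ as in
Section~\ref{sec:constant}. This entire function has order $1/2$ and therefore has
zeros. Every sufficiently large constant $\lambda$ then destabilizes the loop.
\end{remark}

\begin{remark}\label{rem:robust}
Small errors in the gain only limit the range of $\lambda$. Let $P$-periodic gains
converge to $K$ almost everywhere with a common bound. By Lemma~\ref{lem:local}
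and upper semicontinuity, the spectral radii of their monodromy operators tend to
zero. For each fixed $\bar\lambda$, the proof above then gives exponential ISS for
all but finitely many of these gains.
\end{remark}

\section{Constant Gains and the Closed-loop Spectrum}\label{sec:constant}

From now on $\lambda=0$, there are no disturbances, and spaces are complexified.

\subsection{Eigenvalues and Eigenfunctions}

Let $\varphi(\cdot,s)$ solve $\varphi''+c\varphi=s\varphi$ with $\varphi(0)=1$ and
$\varphi'(0)=q$, and put $D(s):=\varphi(1,s)$. Then $\varphi(\cdot,s)$ is an
eigenfunction for the constant gain $\kappa$ exactly when $D(s)=\kappa$. Iterate
\[
\varphi(x,z^2)=\cosh zx+\frac qz\sinh zx
-\frac1z\int_0^x\sinh(z(x-x'))\,c(x')\varphi(x',z^2)\dd x'
\]
and integrate once by parts. For $\re z\ge0$ and $|z|\ge1$, this yields the
classical estimates
\begin{equation}\label{asym}
\varphi(x,z^2)=\cosh zx+O\Big(\frac{e^{x\re z}}{|z|}\Big),\qquad
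D(z^2)=\cosh z+\frac\rho z\sinh z+O\Big(\frac{e^{\re z}}{|z|^2}\Big),
\end{equation}
where $\rho:=q-\frac12\int_0^1c$. The zeros $s_1>s_2>\cdots$ of $D$ are the
open-loop eigenvalues. They are simple, and
\begin{equation}\label{open}
s_j=-\pi^2(j-\tfrac12)^2+O(1),\qquad |D'(s_j)|\asymp1/j .
\end{equation}
The functions $\varphi(\cdot,s_j)$ form an orthogonal basis, with norms $\asymp1$.
We use this basis to identify $L^2(0,1)$ with $\ell^2(\N)$.

\begin{lemma}\label{lem:spec}
There are $b_0>0$ and an injective holomorphic function $\nu$ on $\{\re w>b_0\}$,
with $\nu(\bar w)=\overline{\nu(w)}$, such that
\begin{equation}\label{nu}
D(\nu(w))=\cosh w,\qquad \nu(w)=w^2-2\rho+O(1/|w|),\qquad \nu'(w)=2w+O(1/|w|).
\end{equation}
For $b>b_0$, put $w_n:=b+\ii\pi n$ and $\nu_n=\nu_n(b):=\nu(w_n)$. For each
$\eps=\pm1$, the map
\[
V(b):\ell^2(\Z_\eps)\to L^2(0,1),\qquad
V(b)\eta:=\sum_n\eta_n\varphi(\cdot,\nu_n),
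\]
is an isomorphism and depends analytically on $b$.
\end{lemma}

\begin{proof}
For large $\re z$, \eqref{asym} gives $D(z^2)=(1+O(|z|^{-2}))\cosh(z+\rho/z)$.
Hence $D(z^2)=\cosh w(z)$ for a holomorphic function $w(z)=z+\rho/z+O(|z|^{-2})$.
On a half-plane far to the right, $w'$ is close to $1$. So $w$ is injective there,
and by Rouch\'e's theorem its image contains a half-plane. The inverse is
$z(w)=w-\rho/w+O(|w|^{-2})$. Put $\nu:=z(w)^2$. The estimate for $\nu'$ follows
from Cauchy's inequality.

The functions $e^{\ii\pi nx}$, $n\in\Z_\eps$, form an orthonormal basis of
$L^2(0,1)$. With $g:=\sum\eta_ne^{\ii\pi nx}$ and
$(\mathcal Rg)(x):=e^{-2bx}g(1-x)$, we have
\[
2e^{-bx}\sum_n\eta_n\cosh(w_nx)=g+\eps\mathcal Rg .
\]
Since $\|\mathcal R\|\le1$ and $\mathcal R^2=e^{-2b}\Id$, the inverse of
$\Id+\eps\mathcal R$ is bounded uniformly for large $b$. By \eqref{asym},
$e^{-bx}|\varphi(x,\nu_n)-\cosh(w_nx)|\le C/|w_n|$. These errors form an operator of
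Hilbert--Schmidt norm $O(b^{-1/2})$, so $V(b)$ is invertible if $b_0$ is large. The
same bounds show that $V$ is locally bounded for complex $b$. Its columns are
holomorphic, so $V$ is holomorphic.
\end{proof}

Thus $V(b)$ diagonalizes the closed loop with gain $\eps\cosh b$, and the diagonal
matrix is $\Delta(b):=\diag(\nu_n)_{n\in\Z_\eps}$. Increasing $b_0$ if necessary,
we get from \eqref{nu} that, for $n,n'\in\Z_\eps$,
\begin{gather}
D'(\nu_n)=\frac{\eps\sinh b}{\nu'(w_n)},\qquad
\omega_n(b):=\im\nu_n=2\pi nb+O(1/|w_n|),\label{omega}\\
\re\nu_n-\re\nu_{n'}\ge n'^2-n^2\qquad\text{if }|n'|>|n|,\label{gap}
\end{gather}
and that $\omega_n>0$ for $n>0$.

Let $\psi(\cdot,s)$ solve $\psi''+c\psi=s\psi$ with $\psi(1)=0$ and $\psi'(1)=-1$.
The Wronskian of $\varphi$ and $\psi$ and Green's formula give
\begin{equation}\label{green}
q\psi(0,s)-\psi'(0,s)=D(s),\qquad
\int_0^1\varphi(x,s)\psi(x,s')\dd x=\frac{D(s)-D(s')}{s-s'} .
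\end{equation}
So the coordinate along an eigenfunction $\varphi(\cdot,s')$, in either basis, is
obtained by integrating against $\psi(\cdot,s')/D'(s')$.

\subsection{Leading Minors and Their Phases}

Fix $\eps$ and $m\in\N$. For $I\subset\Z_\eps$ with $m$ elements, write
$\nu_I:=\sum_{n\in I}\nu_n$. Let $\mu_m(b)$ be the largest value of $\re\nu_I$, and
call the maximizers \emph{leading sets}. Put $I_0:=\{n\in\Z_\eps:|n|<m\}$.
\begin{itemize}
\item If $m\notin\N_\eps$, then $I_0$ has $m$ elements and is the only leading set.
\item If $m\in\N_\eps$, then $I_0$ has $m-1$ elements. There are two leading sets,
$I_\pm:=I_0\cup\{\pm m\}$, and we list $\pm m$ last.
\end{itemize}
By \eqref{gap},
\begin{equation}\label{nonlead}
\re\nu_I\le\mu_m-m\qquad\text{for every other }m\text{-element set }I.
\end{equation}

Now fix $a>2b_0$, take $b=a$, and put $\kappa:=\eps\cosh a$. Constants may depend
on $a$ but not on $m$. Let $J:\ell^2(\N)\to\ell^2(\Z_\eps)$ be the change from
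open-loop to closed-loop coordinates. By \eqref{green},
\begin{equation}\label{J}
J_{nj}=\frac{\kappa}{(\nu_n-s_j)D'(\nu_n)},\qquad
(J^{-1})_{jn}=\frac{\kappa}{(\nu_n-s_j)D'(s_j)} .
\end{equation}
Put $\alpha_I:=J^{-1}([m],I)$ and $\beta_I:=J(I,[m])$. For $m\in\N_\eps$, define
\[
Q_m(s):=\frac{\prod_{n\in I_0}(s-\nu_n)}{\prod_{j\le m}(s-s_j)},\qquad
\theta_m:=\arg\frac{Q_m(\nu_m)^2}{D'(\nu_m)} .
\]
The rational function $Q_m$ has real coefficients. Finally, let
\[
F(a):=\frac{a\log2}{\pi}
+\sum_{l\ge1}\Big(\arctan\frac{a}{\pi(l-\frac12)}-\arctan\frac{a}{\pi l}\Big).
\]

\begin{lemma}\label{lem:minors}
\begin{enumerate}
\item[(i)] For every leading set, $|\alpha_I|\ge C^{-m}$ and $|\beta_I|\ge C^{-m}$.
\item[(ii)] For $m\in\N_\eps$, there are $\alpha',\beta'$ with $\alpha'\beta'\in\R$
such that
\[
\alpha_{I_\pm}=\alpha'Q_m(\nu_{\pm m}),\qquad
\beta_{I_\pm}=\beta'Q_m(\nu_{\pm m})/D'(\nu_{\pm m}).
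\]
\item[(iii)] As $m\to\infty$, $\theta_m=\frac\pi2+2F(a)+O(m^{-1}\log m)$ modulo $\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
List the eigenvalues indexed by $I$ as $\nu^1,\dots,\nu^m$, in order of
nondecreasing $|n|$. By \eqref{J},
\[
\alpha_I=\frac{\kappa^m\mathcal C_I}{\prod_{j\le m}D'(s_j)},\qquad
\beta_I=\frac{\kappa^m\mathcal C_I}{\prod_{i\le m}D'(\nu^i)},\qquad
\mathcal C_I:=\det\Big(\frac1{\nu^i-s_j}\Big)_{i,j\le m}.
\]
Cauchy's formula reads
$\mathcal C_I=\prod_i(\nu^i-s_i)^{-1}\prod_{i<j}x_{ij}$, where
\[
x_{ij}:=\frac{(\nu^i-\nu^j)(s_j-s_i)}{(\nu^i-s_j)(\nu^j-s_i)}
=1-\frac{(\nu^i-s_i)(\nu^j-s_j)}{(\nu^i-s_j)(\nu^j-s_i)} .
\]
None of the differences here vanishes. By \eqref{open} and \eqref{nu},
$|\nu^i-s_j|\asymp(i+j)(1+|i-j|)$, and the same holds for $|\nu^i-\nu^j|$ and
$|s_i-s_j|$ when $i\ne j$. Hence $|x_{ij}|\asymp1$ and $x_{ij}=1+O(|i-j|^{-2})$, so
that $\prod_{i<j}|x_{ij}|\ge C^{-m}$. Also, $|\nu^i-s_i|\asymp i$ and
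$|D'(\nu^i)|\asymp|D'(s_i)|\asymp1/i$. This proves (i).

In Cauchy's formula for $\mathcal C_{I_\pm}$, the factors containing $\nu_{\pm m}$
multiply to $(-1)^{m-1}Q_m(\nu_{\pm m})$. The product of the other factors has a
real square, because $I_0=-I_0$. For the same reason $\prod_{n\in I_0}D'(\nu_n)$ is
real. This proves (ii).

For (iii), \eqref{omega} gives $\arg D'(\nu_m)=\pi/2+O(1/m)$ modulo $\pi$. Up to
additive errors $O(1)$,
\begin{align*}
\nu_m-\nu_n&\approx-\pi^2(m^2-n^2)\Big(1-\frac{2\ii a}{\pi(m+n)}\Big),\\
\nu_m-s_j&\approx-\pi^2\big(m^2-(j-\tfrac12)^2\big)
\Big(1-\frac{\ii a}{\pi(m-j+\frac12)}\Big)
\Big(1-\frac{\ii a}{\pi(m+j-\frac12)}\Big).
\end{align*}
The relative errors, summed over $n\in I_0$ and $j\le m$, are $O(m^{-1}\log m)$.
Thus, modulo $\pi$,
\[
\arg Q_m(\nu_m)=\sum_{l=1}^{2m}\arctan\frac{a}{\pi(l-\frac12)}
-\sum_{l=1}^{m-1}\arctan\frac a{\pi l}+O\Big(\frac{\log m}m\Big).
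\]
The terms with $m\le l\le2m$ add up to $(a/\pi)\log2+O(1/m)$. The remaining terms
give the series in $F(a)$ up to $O(1/m)$.
\end{proof}

The function $F$ is continuous and $F(a)\ge(a/\pi)\log2$. Hence there are
arbitrarily large $a$ with
\begin{equation}\label{tuned}
2F(a)\in\pi\Z .
\end{equation}
For such $a$, Lemma~\ref{lem:minors}(iii) and \eqref{omega} show that
\begin{equation}\label{ell2}
\sum_{m\ge1}\cos^2(\theta_m+\omega_mL)<\infty\qquad\text{whenever }aL\in\N .
\end{equation}
Here and below, $\omega_m$ without an argument means $\omega_m(a)$.

\section{Gain Design and Decay of the Closed-loop System}\label{sec:design}

\subsection{Selection of Pulses}

Let $\tau\ge T>0$, and let $h\in L^2(0,1)$ be real, with zero mean and
$\|h\|_2\le\frac12$. A \emph{pulse} of sign $\eps$ is a gain $\eps\cosh b(t)$ with
three consecutive parts. First, $b=a$ for a time $T$. Next comes a \emph{window},
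parametrized by $\xi\in[0,1]$, in which
\begin{equation}\label{window}
b=a\exp\int_0^\xi h,\qquad \dd t=\dd\xi/b .
\end{equation}
Finally, $b=a$ for a time $\tau$. The function $b$ is continuous with values in
$[a/2,2a]$. We call $L:=T+1/a+\tau$ the \emph{nominal length}; it is the duration
of the pulse when $h=0$. The time change in \eqref{window} keeps $\int b\dd t$
fixed, and with it the leading part of every rotation angle $\int\omega_m(b)\dd t$.

Let $\Gamma$ be the evolution operator of a pulse in open-loop coordinates. The
next result says that its principal minors of one parity can all be adjusted at
once.

\begin{proposition}\label{prop:pulse}
There are $a$ satisfying \eqref{tuned}, $r\in(0,1)$, and $T,C>0$ with the following
property. Let $\eps=\pm1$ and $L\ge2T+1/a$, and let $B_\eps$ be the closed ball of
radius $r$ in $\ell^2(\N_\eps;\R)$. There are pulses of sign $\eps$ and nominal
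length $L$, indexed by $\zeta\in B_\eps$, and real numbers $Z_m(\zeta)\ne0$ and
$\chi_m(\zeta)$, $m\in\N$, such that:
\begin{enumerate}
\item[(i)] $\Gamma([m],[m])=Z_m\chi_m$ and $\|\wedge^m\Gamma\|\le C^m|Z_m|$;
\item[(ii)] $\chi_m=1$ for $m\notin\N_\eps$, while for $m\in\N_\eps$,
\[
\chi_m(\zeta)=\cos(\theta_m+\omega_mL)+\zeta_m+R_m(\zeta),\qquad
\|R(\zeta)\|_{\ell^2}\le r/4;
\]
\item[(iii)] each $Z_m$, each $\chi_m$, and $\Gamma$ (in operator norm) is
continuous on $B_\eps$ equipped with the weak topology.
\end{enumerate}
\end{proposition}

We prove this in Section~\ref{sec:pulseproof}, after using it to construct the gain.

\subsection{Selection of the Periodic Gain}

We need the following facts on a trace-class operator $\Phi$ with singular values
$\mathfrak s_j$; see \cite[Chapter~3]{Sim} and \cite[Theorem~V.5.1]{GK}. One has
$\det(\Id+z\Phi)=1+\sum_{m\ge1}z^m\tr\wedge^m\Phi$. Wherever this determinant is
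nonzero, $\Id+z\Phi$ is invertible and
\begin{equation}\label{res}
\|(\Id+z\Phi)^{-1}\|\le|\det(\Id+z\Phi)|^{-1}\prod_{j\ge1}(1+|z|\mathfrak s_j).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $a,r,T$ from Proposition~\ref{prop:pulse}. There are four steps.

\textbf{Step 1:} assign a pulse to each index. Fix $L_*\ge2T+1/a$ with
$aL_*\in\N$. By \eqref{ell2}, there is $N$ such that
\[
\sum_{m>N}\cos^2(\theta_m+\omega_mL_*)\le(r/4)^2 .
\]
We use $N+2$ pulses, with signs $\eps_i$ and nominal lengths $L_i\ge2T+1/a$.
For $i\le N$, take $\eps_i=(-1)^i$ and choose $L_i$ with
$\cos(\theta_i+\omega_iL_i)=0$, which is possible since $\omega_i>0$. The last two
pulses have opposite signs and nominal length $L_*$. For $m\le N$, put $i(m):=m$.
For $m>N$, let $i(m)$ be the one of the last two pulses that has sign $(-1)^m$.

For $m\in\N_{\eps_i}$, write $\chi^0_{i,m}:=\cos(\theta_m+\omega_mL_i)$ and define
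a target value $\chi^*_{i,m}$ as follows. It is $0$ if $i=i(m)$. Otherwise it is
obtained by moving $\chi^0_{i,m}$ away from zero by $r/(8m)$. For
$m\notin\N_{\eps_i}$, put $\chi^*_{i,m}:=1$. Then
\begin{equation}\label{targets}
\|\chi_i^*-\chi_i^0\|_{\ell^2(\N_{\eps_i})}\le\frac r2,\qquad
|\chi^*_{i,m}|\ge\frac r{8m}\quad\text{for }i\ne i(m).
\end{equation}

\textbf{Step 2:} expand the traces. Let
$\zeta=(\zeta_1,\dots,\zeta_{N+2})\in\mathcal B:=\prod_iB_{\eps_i}$. One period of
the gain consists of the corresponding pulses, each preceded by a pause of length
$T_0\ge1$ during which $K=0$. With $W:=\diag(e^{T_0s_j})$,
\[
\Phi=\Gamma_{N+2}W\cdots\Gamma_1W .
\]
This operator is real and of trace class. By Proposition~\ref{prop:pulse}(iii), it
is continuous in trace norm with respect to weak convergence of $\zeta$.

Write $s_I:=\sum_{j\in I}s_j$, and let $\Pi_m$ be the projection of $\wedge^m\ell^2$
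onto the coordinate $[m]$. Then $\wedge^mW=e^{T_0s_{[m]}}(\Pi_m+E_m)$. By
\eqref{open}, $s_m-s_{m+1}\ge c_1m$ for some $c_1>0$. Also, $s_{[m]}-s_I$ is the sum
of $|s_j-s_m|$ over the symmetric difference of $I$ and $[m]$. So the trace norm
of $E_m$ is
\[
\sum_{I\ne[m]}e^{-T_0(s_{[m]}-s_I)}
\le e^{-c_1(T_0-1)m}\prod_{j\ge1}\big(1+e^{-|s_j-s_m|}\big)
\le Ce^{-c_1(T_0-1)m}.
\]
Expand $\wedge^m\Phi$ and separate the term that contains no factor $E_m$.
Proposition~\ref{prop:pulse}(i) gives
\begin{equation}\label{trace}
\tr\wedge^m\Phi=e^{(N+2)T_0s_{[m]}}\Big(\prod_iZ_{i,m}\Big)
\Big(\prod_i\chi_{i,m}(\zeta_i)+e_m(\zeta)\Big),\qquad
|e_m|\le C_N^me^{-c_1T_0m},
\end{equation}
where $C_N$ does not depend on $T_0$, $m$, or $\zeta$. Each $e_m$ is real and weakly
continuous. Put
\[
\tilde e_m(\zeta):=-e_m(\zeta)\Big/\prod_{i\ne i(m)}\chi^*_{i,m}.
\]
By \eqref{targets}, $|\tilde e_m|\le(8m/r)^{N+1}C_N^me^{-c_1T_0m}$. Fix $T_0$ so
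large that $\|\tilde e(\zeta)\|_{\ell^2}\le r/4$ on $\mathcal B$.

\textbf{Step 3:} cancel all traces. For $m\in\N_{\eps_i}$, define
\[
\mathcal F(\zeta)_{i,m}:=\chi^*_{i,m}-\chi^0_{i,m}-R_{i,m}(\zeta_i)
+\mathbf 1_{\{i=i(m)\}}\tilde e_m(\zeta).
\]
For each $i$, $\|\mathcal F(\zeta)_i\|_{\ell^2}\le r/2+r/4+r/4$, so $\mathcal F$
maps $\mathcal B$ into itself. On $\mathcal B$ the weak topology is that of
coordinatewise convergence, so $\mathcal F$ is weakly continuous. Since $\mathcal B$
is convex and weakly compact, the Schauder--Tychonoff theorem provides a fixed point.
Let $K$ be the corresponding periodic gain.

At the fixed point, Proposition~\ref{prop:pulse}(ii) gives
$\chi_{i,m}=\chi^*_{i,m}$ for $i\ne i(m)$, and $\chi_{i(m),m}=\tilde e_m$. Hence
$\prod_i\chi_{i,m}=-e_m$. By \eqref{trace}, $\tr\wedge^m\Phi=0$ for every $m\ge1$,
that is,
\[
\det(\Id+z\Phi)\equiv1 .
\]

\textbf{Step 4:} estimate the powers. The function $(\Id+z\Phi)^{-1}$ is now entire,
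with Taylor coefficients $(-\Phi)^n$. Since $\Phi$ contains the factor $W$, we have
$\mathfrak s_j\le Ce^{-j^2}$. On the circle $|z|=e^{l^2}$ with $l\ge1$, \eqref{res}
therefore gives $\|(\Id+z\Phi)^{-1}\|\le e^{C_1l^3}$. By Cauchy's inequality,
$\|\Phi^n\|\le e^{C_1l^3-nl^2}$. For $n\ge2C_1$, the choice $l=n/(2C_1)$ yields
$\|\Phi^n\|\le e^{-n^3/(8C_1^2)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pulse}}\label{sec:pulseproof}

The parameters will be chosen in the order $a,r,T$. Constants $C_0$ depend only on
$q$ and $c$. Constants $C$ and the symbol $O(\cdot)$ may also depend on $a$, but not
on $m,h,T,\tau$. The symbol $o(1)$ refers to $\|h\|_2\to0$ with $a$ fixed, and is
uniform in $T$ and $\tau$. By \eqref{window},
$\|\dot b\|_{L^1}+\|\dot b\|_{L^2}\le C\|h\|_2$.

\begin{proof}
\textbf{Step 1:} pass to the moving basis. Let $\eta:=V(b(t))^{-1}v[t]$, so that
\[
\eta_n=\frac1{D'(\nu_n)}\int_0^1v(x,t)\psi(x,\nu_n)\dd x .
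\]
Test the equation against $\psi(\cdot,\nu_n)$. By \eqref{green}, the boundary terms
add up to $v(1,t)-D(\nu_n)v(0,t)$, which is zero. Therefore
\begin{equation}\label{moving}
\dot\eta=(\Delta(b)+\dot bM(b))\eta,\qquad M:=(\partial_bV^{-1})V,
\end{equation}
and $\|M\|\le C$ by Lemma~\ref{lem:spec}. By \eqref{green}, the $(n,l)$ entry of
$V(b')^{-1}V(b)$ is
\[
\frac{D(\nu_l(b))-D(\nu_n(b'))}{(\nu_l(b)-\nu_n(b'))D'(\nu_n(b'))}.
\]
Differentiating in $b'$ at $b'=b$ gives
\begin{equation}\label{M}
M_{nn}=-\tfrac12\partial_b\log D'(\nu_n),\qquad
M_{nl}=\frac{\eps\sinh b}{(\nu_n-\nu_l)D'(\nu_n)}\quad(l\ne n).
\end{equation}

Let $\Psi$ be the evolution operator of \eqref{moving} over the window, and let
$\int_{\rm w}$ denote time integration over the window. On $\wedge^m\ell^2$, the
diagonal part of \eqref{moving} has growth rate $\mu_m(b)$, and the other part has
norm at most $m|\dot b|\,\|M\|$. Gronwall's inequality gives
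\begin{equation}\label{upper}
\|\wedge^m\Psi\|\le C^m\exp\int_{\rm w}\mu_m(b).
\end{equation}

\textbf{Step 2:} isolate one pair of modes. Consider an equation
$\dot Y=(\Delta+A(t))Y$ that starts from the identity, with $\|A(t)\|\le C|\dot b|$.
Suppose its indices split into a finite group $1$ and a group $2$, and that the
real parts of the $\nu_n$ in group $1$ exceed those in group $2$ by at least $m$.
While the block $Y_{11}$ is invertible, $X:=Y_{21}Y_{11}^{-1}$ and the Schur
complement $S:=Y_{22}-XY_{12}$ satisfy
\begin{align*}
\dot X&=\Delta_2X-X\Delta_1+A_{21}+A_{22}X-XA_{11}-XA_{12}X,\\
\dot Y_{11}&=(\Delta_1+A_{11}+A_{12}X)Y_{11},\qquad
\dot S=(\Delta_2+A_{22}-XA_{12})S .
\end{align*}
Variation of constants in the first equation gives
\[
\|X(t)\|\le C\int^te^{-m(t-t')}|\dot b(t')|\,(1+\|X(t')\|)^2\dd t' .
\]
The second equation keeps $Y_{11}$ invertible as long as $X$ is bounded. So, if
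$\|h\|_2$ is below a bound independent of $m$, a continuity argument shows that
$Y_{11}$ is invertible throughout the window and
\[
\|X(t)\|\le C\varpi(t)\le1,\qquad \varpi(t):=\int^te^{-m(t-t')}|\dot b(t')|\dd t' .
\]

For $m\notin\N_\eps$, apply this to \eqref{moving} with group $1$ equal to $I_0$.
For $m\in\N_\eps$, apply it first with group $1$ equal to $I_0\cup\{\pm m\}$, and
then to the resulting equation for $Y_{11}$ with the groups $I_0$ and $\{\pm m\}$.
The required gaps are given by \eqref{gap}. If $I_0$ is empty, the second application
is omitted and $\Psi(I_0,I_0):=1$. In all cases, Liouville's formula yields
\begin{equation}\label{lower}
|\Psi(I_0,I_0)|\ge C^{-m}\exp\int_{\rm w}\sum_{n\in I_0}\re\nu_n .
\end{equation}
This minor is real, because $\Psi_{-n,-l}=\overline{\Psi_{nl}}$.

For $m\in\N_\eps$, we also obtain a $2\times2$ Schur complement $S$, indexed by
$\{+,-\}$. At the end of the window,
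\begin{equation}\label{schur}
\Psi(I_j,I_l)=\Psi(I_0,I_0)S_{jl},\qquad j,l\in\{+,-\}.
\end{equation}
It solves $\dot S=(\diag(\nu_m,\nu_{-m})+\dot bM^{(m)}+E)S$, where $M^{(m)}$ is the
block of $M$ on $\{\pm m\}$ and $\|E\|\le C|\dot b|\varpi$. By the Cauchy--Schwarz
inequality and Young's convolution inequality,
\begin{equation}\label{E}
\int_{\rm w}\|E\|\le C\|h\|_2^2/m .
\end{equation}

\textbf{Step 3:} expand the $2\times2$ matrix. Let $m\in\N_\eps$, and let
$\delta(b)$ be a continuous square root of $D'(\nu_m(b))$. Put
\[
\vartheta_m(\xi):=\int_0^\xi\frac{\omega_m(b)}b\dd\xi',\qquad
\gamma_m(b):=\frac{b\,|\nu'(b+\ii\pi m)|}{2\omega_m(b)} .
\]
Define $\Xi_m$ by
\begin{equation}\label{subst}
S=e^{\int\re\nu_m\dd t}\,
\diag\big(e^{\ii\vartheta_m}/\delta(b),\,e^{-\ii\vartheta_m}/\overline{\delta(b)}\big)\,
\Xi_m\,\diag\big(\delta(a),\overline{\delta(a)}\big).
\end{equation}
By \eqref{M} and \eqref{omega}, this removes the diagonal terms and leaves
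\[
\frac{\dd\Xi_m}{\dd\xi}=\left(\begin{pmatrix}0&g_m\\\bar g_m&0\end{pmatrix}
+\tilde E\right)\Xi_m,\qquad \Xi_m(0)=\Id,\qquad
g_m:=-\ii\eps\gamma_m(b)\,h\,e^{-2\ii\vartheta_m}.
\]
By \eqref{E}, $\tilde E$ has $L^1$-norm $O(\|h\|_2^2/m)$. For large $a$, with
$w_m=a+\ii\pi m$, the estimates \eqref{nu} and $|b-a|\le2a\|h\|_2$ give
\begin{gather}
\tfrac13\le\gamma_m(a)\le\frac{|w_m|}m,\qquad \gamma_m(b)=\tfrac12+O(1/m),
\label{gamma}\\
|\vartheta_m(\xi)-2\pi m\xi|\le\frac{C_0}{a|w_m|},\qquad
\Big|\vartheta_m(1)-\frac{\omega_m}a\Big|\le\frac{C_0\|h\|_2}{|w_m|}.
\label{vartheta}
\end{gather}
Let $\hat h_m:=\int_0^1h(\xi)e^{-4\pi\ii m\xi}\dd\xi$ and
$\hat g_m:=-\ii\eps\gamma_m(a)\hat h_m$. We claim that
\begin{equation}\label{Xi}
\Big(\sum_{m\in\N_\eps}\Big\|\Xi_m(1)-
\begin{pmatrix}1&\hat g_m\\\overline{\hat g_m}&1\end{pmatrix}\Big\|^2\Big)^{1/2}
\le\Big(\frac{C_0}a+o(1)\Big)\|h\|_2 .
\end{equation}

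Dropping $\tilde E$ changes $\Xi_m(1)$ by $O(\|h\|_2^2/m)$, which is allowed in
\eqref{Xi}. Expand what remains in iterated integrals. By \eqref{gamma} and
\eqref{vartheta}, the first-order term satisfies
\[
\Big|\int_0^1g_m\dd\xi-\hat g_m\Big|
\le\Big(\frac{C_0}{am}+\sup_\xi|\gamma_m(b)-\gamma_m(a)|\Big)\|h\|_2 .
\]
The supremum is $O(1/m)$ and tends to zero with $\|h\|_2$ for each $m$. By dominated
convergence, its $\ell^2$-norm in $m$ is $o(1)$.

In a term of order $n\ge2$, replace $g_m$ by $-\frac{\ii\eps}2he^{-4\pi\ii m\xi}$.
The two functions differ by $O(|h|/m)$, so the term changes by at most
$C^n\|h\|_2^n/m$. Up to a factor of modulus $2^{-n}$, each nonzero entry becomes
\[
\int_{1>\xi_1>\dots>\xi_n>0}h(\xi_1)\cdots h(\xi_n)\,
e^{\mp4\pi\ii m(\xi_1-\xi_2+\xi_3-\cdots)}\dd\xi_1\cdots\dd\xi_n .
\]
Apply Bessel's inequality in $\xi_1$ and Minkowski's inequality in the other
variables. The $\ell^2$-norm in $m$ of this integral is at most
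$\|h\|_2\|h\|_1^{n-1}$. All terms of order at least two therefore contribute
$O(\|h\|_2^2)$, and \eqref{Xi} is proved.

\textbf{Step 4:} compute the principal minors. We have
$\Gamma=J^{-1}e^{\tau\Delta(a)}\Psi e^{T\Delta(a)}J$. Let
$\mathcal E_m:=\exp\int\mu_m(b)\dd t$, with the integral taken over the whole pulse.
By \eqref{upper}, $\|\wedge^m\Gamma\|\le C^m\mathcal E_m$. Split each of the two
diagonal factors of $\wedge^m\Gamma$ into its part on the leading sets and the rest.
By \eqref{nonlead} and $\tau\ge T$,
\begin{equation}\label{CB}
\Gamma([m],[m])=\sum_{I,I'\text{ leading}}\alpha_Ie^{\tau\nu_I}\Psi(I,I')
e^{T\nu_{I'}}\beta_{I'}+O(C^me^{-mT}\mathcal E_m).
\end{equation}

Suppose $m\notin\N_\eps$. The sum has one term, whose modulus is at least
$C^{-m}\mathcal E_m$ by Lemma~\ref{lem:minors}(i) and \eqref{lower}. For large $T$,
the error is at most half of that term, for all such $m$. We put
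$Z_m:=\Gamma([m],[m])$ and $\chi_m:=1$, and (i) holds.

Suppose $m\in\N_\eps$. Put
\[
Z_m:=2\alpha'\beta'\frac{|Q_m(\nu_m)|^2}{|D'(\nu_m)|}\,\Psi(I_0,I_0)\,
\exp\Big((T+\tau)\mu_m(a)+\int_{\rm w}\re\nu_m(b)\Big)
\]
and $\chi_m:=\Gamma([m],[m])/Z_m$. By Lemma~\ref{lem:minors}(i),(ii) and
\eqref{lower}, $Z_m$ is real and $|Z_m|\ge C^{-m}\mathcal E_m$. So (i) holds here
too. Choose the sign of $\delta$ so that $Q_m(\nu_m)/\delta(a)$ has argument
$\theta_m/2$. Inserting Lemma~\ref{lem:minors}(ii), \eqref{schur}, and \eqref{subst}
in \eqref{CB}, we get
\[
\chi_m=\frac12\begin{pmatrix}e^{\ii\phi_1}&e^{-\ii\phi_1}\end{pmatrix}\Xi_m(1)
\begin{pmatrix}e^{\ii\phi_2}\\e^{-\ii\phi_2}\end{pmatrix}+O(C^me^{-mT}),
\]
where $\phi_1:=\theta_m/2+\omega_m\tau+\vartheta_m(1)$ and
$\phi_2:=\theta_m/2+\omega_mT$. Now use \eqref{Xi}, the second estimate in
\eqref{vartheta}, and $\sum_m|w_m|^{-2}\le C_0/a$. With
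$e^{\ii\varsigma_m}:=-\ii\eps e^{\ii\omega_m(L-2T)}$, the result is
\begin{align}
\chi_m&=\cos(\theta_m+\omega_mL)
+\gamma_m(a)\re\big(e^{\ii\varsigma_m}\hat h_m\big)+R_m,\label{chi}\\
\|R\|_{\ell^2}&\le\big(C_0a^{-1/2}+o(1)\big)\|h\|_2+\sum_{m\ge1}C^me^{-mT}.\label{R}
\end{align}

\textbf{Step 5:} choose the parameters. For $\zeta\in B_\eps$, let
\[
h(\xi):=\sum_{m\in\N_\eps}\frac{2\zeta_m}{\gamma_m(a)}\cos(4\pi m\xi-\varsigma_m).
\]
Then $h$ has zero mean, $\|h\|_2\le5r$ by \eqref{gamma}, and the middle term in
\eqref{chi} equals $\zeta_m$.

First choose $a$ satisfying \eqref{tuned}, large enough for
\eqref{gamma}--\eqref{vartheta} and for $C_0a^{-1/2}\le1/80$ in \eqref{R}. Next
choose $r$ so small that all smallness conditions on $h$ hold and the term $o(1)$ in
\eqref{R} is at most $1/80$. Finally, choose $T$ large enough for the case
$m\notin\N_\eps$ of Step~4 and for the series in \eqref{R} to be at most $r/8$. None
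of these choices depends on $L$. They give $\|R\|_{\ell^2}\le r/4$, which proves (ii).

The weak topology of $B_\eps$ is metrizable, so it suffices to check (iii) on
sequences. If $\zeta$ converges weakly, so does $h$. By \eqref{window}, $b$ and $t$
then converge uniformly as functions of $\xi$. Hence the durations converge, and the
gains converge almost everywhere with a common bound. Lemma~\ref{lem:local} shows that
$\Gamma$ and $\Psi$ converge in norm, and so $Z_m$ and $\chi_m$ converge.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the anti-collocated plant \eqref{plant} with known $q\ge0$ and $c\in C^1$, one
bounded periodic output gain gives ISS in every $L^p$-norm, for all locally bounded
reaction rates $\lambda(t)$ that are bounded above. The controller needs no
information on $\lambda$. The size of $\lambda$ appears only in the transient and in
the ISS gain.

The result is an existence theorem. The gain comes from a fixed point, the period and
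the constants are not estimated, and no simulations are reported. The proof uses $q$
and $c$ exactly, and it requires the unknown part of the reaction coefficient to be
independent of $x$. For an approximate gain, ISS is guaranteed only up to some finite
$\bar\lambda$, which tends to infinity as the approximation improves
(Remark~\ref{rem:robust}). We do not know whether a gain as in
Theorem~\ref{thm:main} can be smooth, or how small its period and amplitude can be.

\end{document}
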